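\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Abl}{\mathrm{Abl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Poisson Law for the Cycles and the Girth of Random Quasi-Cyclic LDPC Codes with Growing Protographs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short cycles in random Tanner graphs and in random lifts of a protograph are asymptotically Poisson. In this paper, we ask whether random quasi-cyclic (QC) low-density parity-check (LDPC) codes have a Poisson law of their own. We show that they do, once the protograph may change with the lifting degree $N$. The cycles of length at most $k$ that are not inevitable are caused by linear conditions on the exponent matrix. Suppose that there are $\mathcal{O}(N)$ distinct conditions, that $N$ is prime, and that $k=N^{o(1)}$. We prove that, for \emph{every} sequence of protographs without parallel edges, the conditions then behave as independent events in total variation. The cycle multiplicities divided by $N$ are therefore jointly compound Poisson, up to a deterministic shift, and the girth distribution has a closed form. For arbitrary $N$ and fixed $k$, the law is an explicit mixture of laws of this kind. We give two applications, both for arbitrary $N$. For fully-connected protographs with a fixed number of rows and a growing number of columns, we find the limit laws explicitly. For random bi-regular protographs of fixed degrees and growing size, we find the asymptotic distribution of the girth of the lift. With the best protograph size, this girth is $\frac23\log_\lambda(n/\log n)$ up to bounded fluctuations, where $n$ is the block length and $\lambda>1$ is the growth rate of the graph.
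\end{abstract}

\section{Introduction}

Short cycles in the Tanner graph degrade the iterative decoding of low-density parity-check (LDPC) codes. It is therefore useful to know how they are distributed in the standard ensembles. Bollob\'as~\cite{Bol} proved that short cycles in random graphs with given bounded degrees are asymptotically Poisson, and McKay, Wormald and Wysocka~\cite{MWW} allowed the cycle length to grow. Fortin and Rudinsky~\cite{FR} proved a Poisson law for random lifts of a fixed graph.

In~\cite{DB}, Dehghan and Banihashemi compared three ensembles: random Tanner graphs, random lifts of a protograph, and random cyclic lifts, which define quasi-cyclic (QC) codes. The first two have Poisson laws. In particular, in a random bi-regular graph with degrees $d_u$ and $d_w$, the number of $c$-cycles is asymptotically Poisson with mean $\lambda^c/c$, where $\lambda=\sqrt{(d_u-1)(d_w-1)}$. For the third ensemble, they bounded the mean and the variance, in order to explain the good girth of random QC codes observed in~\cite{KB}. They did not give a limit law.

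For a fixed protograph and a fixed cycle length, the limit law of the QC ensemble is degenerate. As the lifting degree $N$ grows, with probability $1-\mathcal{O}(1/N)$ only the inevitable cycles~\cite{Fos},~\cite{KNCS} remain. (Kasai's recent result on minimum distance~\cite{Kas} belongs to this regime.) A designer, however, is interested in the values of $N$ at which the other cycles are just about to disappear. To see this transition asymptotically, we let the protograph change with $N$. The cycles are then governed by about $N$ linear conditions, possibly in only a few random exponents and with many linear relations among them. Is there a Poisson law in this regime, and for which protographs?

In this work, we show that for prime $N$ there is one for all protographs. Let $G$ be any protograph with no parallel edges, let $\tilde G$ be its random cyclic $N$-lift, and let $k=N^{o(1)}$. Our main theorem gives the joint law of the cycle multiplicities of $\tilde G$ in the transition regime, and implies
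\begin{equation}\label{eq:main}
\Pr(\mathrm{girth}(\tilde G)>k)=I(k<\Abl(G))\,e^{-|D_k|/N}+o(1).
\end{equation}
Here $I(\cdot)$ is the indicator function, $\Abl(G)$ is the length of the shortest inevitable cycle, and $D_k$ is the set of nonzero linear forms, up to scaling, that come from closed walks of length at most $k$. Nothing is assumed about the size, degrees, girth or expansion of $G$. For composite $N$ the Poisson law can fail. We prove that for fixed $k$ it is replaced by a mixed Poisson law, in which the mixing comes from the exponent matrix modulo a bounded divisor of $N$.

The closest earlier result that we know is the universal Poisson law for the number of monochromatic edges in a randomly colored graph, due to Barbour, Holst and Janson~\cite{BHJ} and extended by Bhattacharya, Diaconis and Mukherjee~\cite{BDM}. It concerns arbitrary families of conditions of the special form $p_i=p_j$. Poisson laws are also known for the solutions of one fixed linear system in a random set~\cite{GJLR},~\cite{RSZ}, and for short vectors of random lattices of growing dimension~\cite{Sod}. In fixed dimension, small solutions of a random congruence have a different limit law~\cite{SV}. Our proof handles arbitrary families of linear forms with small coefficients. Its main tool is the fractional Sylvester--Gallai theorem of Barak, Dvir, Wigderson and Yehudayoff~\cite{BDWY}, as sharpened by Dvir, Saraf and Wigderson~\cite{DSW}. We use it to show that enough linear relations to spoil the Poisson law would force many of the forms into a subspace of bounded dimension, which has no room for them.

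We then treat two families of protographs, for all $N$. The first is the fully-connected $J\times L$ protograph with $J$ fixed and $L\to\infty$. Here different walks can impose the same condition, so that cycles appear in clusters. For example, for $J=3$ and $N=\Theta(L^5)$, the probability of girth $12$ is $\exp(-3L^5/(2N))+o(1)$. The exponent is half of what the expected number of cycles would suggest.

The second is the random bi-regular protograph. Enlarging the protograph before the cyclic lifting is a known way to lengthen the inevitable cycles~\cite{MSC}, but at a given block length $n$ it leaves a smaller $N$. We determine the girth distribution whenever the protograph size and $N$ both tend to infinity. The best trade-off gives girth $\frac23\log_\lambda(n/\log n)$, up to fluctuations that are bounded in probability. In contrast, the girth in the other two ensembles is bounded in probability. Constructions that actively avoid cycles reach larger girth~\cite{Gal},~\cite{LS}; our result describes the ensemble with no search or expurgation.

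Section~\ref{sec:def} fixes the notation. The general theorem is proved in Section~\ref{sec:gen}, where we also show that its hypotheses cannot be dropped. Sections~\ref{sec:full} and~\ref{sec:rand} treat fully-connected and random protographs. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:con} concludes the paper.

\section{Definitions and notations}\label{sec:def}

A protograph, or base graph, is a finite bipartite graph $G=(U\cup W,E)$ with no parallel edges. We regard the exponent matrix as a vector $P=(p_e)\in\Z_N^E$. The cyclic $N$-lift $\tilde G$ has node set $(U\cup W)\times\Z_N$. For each edge $e=uw$ with $u\in U$, it joins $(u,i)$ to $(w,i+p_e)$ for all $i$. In a \emph{random} cyclic lift, $P$ is uniform. The number of $c$-cycles in $\tilde G$ is $N_c$.

The \emph{net vector} $h(w)\in\Z^E$ of a walk $w$ records, for each edge, the number of traversals from $U$ to $W$ minus the number from $W$ to $U$. The permutation shift of $w$ is $\ip{h(w)}{P}\in\Z_N$. As in~\cite{DB}, a \emph{TBC walk} is a tailless backtrackless closed walk, and it is \emph{zero-permutation} (ZP) if its net vector is zero. The length of the shortest ZP TBC walk is the \emph{abelian girth} $\Abl(G)$~\cite{FIS}, which is infinite if no such walk exists.

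A closed subwalk of a closed walk $w=(z_0,\ldots,z_c)$ is a segment $(z_s,\ldots,z_t)$ with $s<t$ and $z_s=z_t$. It is \emph{proper} if $(s,t)\ne(0,c)$. For a subgroup $\Gamma$ of $\Z^E$, let $I_\Gamma(w)=1$ if $h(w)\in\Gamma$ and no proper closed subwalk has its net vector in $\Gamma$. Otherwise, let $I_\Gamma(w)=0$. For $c\ge4$, put
\[
T(c,\Gamma)=\frac1{2c}\sum_w I_\Gamma(w),
\]
where the sum is over all closed walks $(z_0,\ldots,z_c)$. Let $\Gamma_P=\{h:\ip hP=0\}$. The lifts of $w$ are cycles exactly when $I_{\Gamma_P}(w)=1$, so
\begin{equation}\label{eq:count}
N_c=N\,T(c,\Gamma_P).
\end{equation}
The quantity $T_1(c)=T(c,\{0\})$ is the number of prime ZP TBC walks of~\cite{DB}, which give the inevitable cycles. The \emph{jump} of a vector $h$ is
\[
\Delta_c(h)=T(c,\Z h)-T_1(c).
\]
It depends only on $G$, $c$ and $h$. It may be negative, since a new short cycle can break an inevitable one.

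Let $H_k$ be the set of nonzero net vectors of closed walks of length at most $k$. Removing backtracks and tails shows that TBC walks give the same set. From each pair $\pm v$ of primitive integer vectors, fix one and call it a \emph{direction}. Let $D_k$ be the set of directions that have a multiple in $H_k$. The set of \emph{cycle conditions} is
\[
\Omega_k=\{(v,a)\in D_k\times\Z_N:\ ta=0\text{ for some }t\ge1\text{ with }tv\in H_k\}.
\]
If $N$ is a prime larger than $k$, then $\Omega_k=D_k\times\{0\}$. For $\omega=(v,a)$, let $h_\omega=\mathrm{ord}(a)\,v$, where $\mathrm{ord}(a)$ is the additive order of $a$. Note that $\|h_\omega\|_\infty\le k$.

The condition $(v,a)$ is \emph{active} if $\ip vP=a$. Since $v$ is primitive, this has probability exactly $1/N$. We denote the random set of active conditions by $\A$. From the definitions,
\begin{equation}\label{eq:ker}
\Gamma_P\cap H_k=\bigcup_{\omega\in\A}(\Z h_\omega\cap H_k).
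\end{equation}
The lift has a cycle of length at most $k$ if and only if some TBC walk of length at most $k$ has zero shift. Hence
\begin{equation}\label{eq:girth}
\mathrm{girth}(\tilde G)>k\iff k<\Abl(G)\ \text{ and }\ \A=\emptyset .
\end{equation}

For a divisor $m$ of $N$, we define a second random set $\A^*_m\subseteq\Omega_k$. Choose $P$ uniformly. Then include each condition $(v,a)$ with $\ip vP\equiv a \pmod m$ independently with probability $m/N$. In particular, $\A^*_1$ contains each condition independently with probability $1/N$.

We write $d_{TV}$ for the total variation distance between distributions, and a.a.s.\ for ``with probability tending to one.'' The notation $\mathcal{O}_P(1)$ stands for a sequence that is bounded in probability, and $(y)_r=y(y-1)\cdots(y-r+1)$.

\section{Random Cyclic Lifts of an Arbitrary Sequence of Base Graphs}\label{sec:gen}

\subsection{Main Result}

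In this section, $G$ and $k$ depend on $N$, and $N\to\infty$ along some sequence.

\begin{theo}\label{th:main}
Suppose that $|\Omega_k|\le KN$ for a constant $K$, and that one of the following holds.
\begin{itemize}
\item[(a)] $N$ is prime and $\log k=o(\log N)$. In this case, let $m=1$.
\item[(b)] There is a constant $M\in\mathbb{N}$ such that $\|h_\omega\|_\infty\le M$ for all but $o(N)$ conditions $\omega$. In this case, let $m=\gcd(N,\mathrm{lcm}(1,2,\ldots,2M))$.
\item[(c)] The assumption of (b) holds and, for each prime $q\le2M$ that divides $N$, the largest number of elements of $D_k$ that are congruent to each other modulo $q$ is $o(N)$. In this case, let $m=1$.
\end{itemize}
Then $d_{TV}(\A,\A^*_m)\to0$. Moreover, a.a.s.,
\begin{equation}\label{eq:sum}
\frac{N_c}{N}=T_1(c)+\sum_{\omega\in\A}\Delta_c(h_\omega)\qquad\text{for all }4\le c\le k.
\end{equation}
\end{theo}

For fixed $k$, assumption (b) always holds with $M=k$. The proof of Theorem~\ref{th:main} uses three lemmas. The first rests on the following result, in which a line is \emph{special} if it contains at least three of the given points.

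\begin{theo}[{\cite{BDWY}, \cite[Corollary 1.11]{DSW}}]\label{th:SG}
Let $Q$ be a finite set of points in $\mathbb{C}^d$. Suppose that at least $\delta|Q|^2$ unordered pairs of points of $Q$ lie on special lines. Then some affine subspace of dimension $\mathcal{O}(1/\delta)$ contains at least $\delta|Q|/6$ points of $Q$.
\end{theo}

Let $D$ be a set of pairwise non-parallel nonzero vectors. A tuple of elements of $D$ is \emph{elementary} if it is linearly independent and its span contains no other element of $D$. We pass from pairs to longer tuples by projection, as is done for flats in~\cite{BDWY}.

\begin{lem}\label{lem:elem}
Let $D\subset\mathbb{Q}^E$ consist of at most $KN$ pairwise non-parallel nonzero vectors. Suppose that, for each fixed $d$, the largest number of them in a $d$-dimensional subspace is $o(N)$. Then, for each fixed $r$, only $o(N^r)$ tuples in $D^r$ are not elementary.
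\end{lem}

\begin{proof}
We use induction on $r$. The case $r=1$ is trivial. Let $r\ge2$, and suppose that along a subsequence at least $\delta N^r$ tuples are not elementary, with $\delta>0$ fixed. Write a tuple as $(S,x,y)$, where $S$ has $r-2$ entries. By the hypothesis, $o(N^r)$ tuples are linearly dependent. By induction, there are $o(N^r)$ tuples for which $(S,x)$ or $(S,y)$ is not elementary. Discard both kinds. Then some $S$ occurs in at least $\delta'N^2$ of the remaining non-elementary tuples, where $\delta'=\delta/(2K^{r-2})$.

Let $Q$ be the image of $D\setminus\mathrm{span}(S)$ in the projective space of $\mathbb{Q}^E/\mathrm{span}(S)$. Consider one of these tuples $(S,x,y)$. Since $(S,x)$ is elementary, no other element of $D$ has the same image as $x$. The same is true of $y$. There is also a vector $z\in D$ that lies in $\mathrm{span}(S,x,y)$ and is not an entry of the tuple. It lies in neither $\mathrm{span}(S,x)$ nor $\mathrm{span}(S,y)$. The images of $x$, $y$ and $z$ are thus three distinct collinear points.

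It follows that at least $\delta'N^2/2$ unordered pairs of $Q$ lie on special lines, and that $\sqrt{\delta'}N\le|Q|\le KN$. Apply Theorem~\ref{th:SG} in an affine chart that contains $Q$. We obtain a projective subspace of bounded dimension that contains $\Theta(N)$ points of $Q$. The preimages of these points are $\Theta(N)$ elements of $D$ whose span has bounded dimension. This contradicts the hypothesis.
\end{proof}

In cases (b) and (c), let $\Omega'$ be the set of conditions with $\|h_\omega\|_\infty\le M$. Each direction then occurs in at most $M^2$ conditions of $\Omega'$. In case (a), let $\Omega'=\Omega_k$ and $M=k$. Each direction then occurs in exactly one condition.

We call a set $S\subseteq\Omega'$ \emph{independent} if its directions are distinct and linearly independent over $\mathbb{Q}$. Let $F_S\subseteq\Z_N^S$ be the image of the homomorphism $P\mapsto(\ip vP)_{(v,a)\in S}$. We call $S$ \emph{good} if its directions form an elementary tuple in $D_k$ and $F_S\supseteq m\Z_N^S$. The empty set is good, and so is every subset of a good set.

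\begin{lem}\label{lem:prob}
Under the hypotheses of Theorem~\ref{th:main}, the following hold for each fixed $r$, uniformly over the $r$-element sets $S\subseteq\Omega'$.
\begin{itemize}
\item[(i)] If $S$ is good, then $\Pr(S\subseteq\A)=\Pr(S\subseteq\A_m^*)$.
\item[(ii)] If $S$ is independent, then $\Pr(S\subseteq\A)=\mathcal{O}(N^{-r})$.
\item[(iii)] The number of sets $S$ that are not good is $o(N^r)$.
\end{itemize}
\end{lem}

\begin{proof}
The vector $(\ip vP)_{(v,a)\in S}$ is uniform on $F_S$. If $S$ is good, then, given its residue modulo $m$, this vector is uniform on a coset of $m\Z_N^S$. Such a coset has $(N/m)^r$ elements, which proves (i).

If $S$ is independent, the matrix whose rows are its directions has a nonzero $r\times r$ minor $\sigma$, with $|\sigma|\le r!M^r$. Multiplication by the adjugate shows that $F_S\supseteq\sigma\Z_N^S$. In case (a), we have $|\sigma|<N$ for large $N$, and so $F_S=\Z_N^S$. In the other cases, the index of $F_S$ is at most $|\sigma|^r$, which is bounded. This proves (ii).

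For (iii), note that a $d$-dimensional subspace projects injectively onto some $d$ coordinates. It therefore contains at most $(2M+1)^d$ integer vectors with entries in $[-M,M]$. This number is $o(N)$ in all three cases. Only $o(N)$ directions of $D_k$ have a larger entry, since $(v,0)\in\Omega_k$ for all $v\in D_k$. Lemma~\ref{lem:elem} thus applies to $D_k$, and only $o(N^r)$ sets $S$ fail to give an elementary tuple. This settles case (a).

In cases (b) and (c), it remains to count the independent sets with $F_S\not\supseteq m\Z_N^S$. For such a set, the exponent of the group $\Z_N^S/F_S$ divides both $N$ and $\sigma$, but not $m$. The group thus has a character whose order is a prime power $q^t$ with $q^t\mid N$, $q^t\nmid m$ and $q^t\le r!M^r$. In case (c) we take $t=1$. The character gives integers $b_v$, not all divisible by $q$, with
\[
\sum_{(v,a)\in S}b_v v\equiv0\pmod{q^t}.
\]
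There are $\mathcal{O}(1)$ choices for $q^t$ and for the coefficients modulo $q^t$. Given these and $r-1$ of the conditions, the remaining direction, whose coefficient we take to be prime to $q$, is determined modulo $q^t$. If $q^t>2M$, this determines the direction itself. In case (b), the definition of $m$ forces $q^t>2M$. In case (c), if $q\le2M$, there are $o(N)$ choices for the direction by assumption. The total is $o(N^r)$.
\end{proof}

The next lemma shows that the effects of different active conditions add up.

\begin{lem}\label{lem:add}
If the directions of every two distinct active conditions form an elementary pair in $D_k$, then \eqref{eq:sum} holds.
\end{lem}

\begin{proof}
By \eqref{eq:count}, it suffices to show that each closed walk $w$ of length at most $k$ satisfies
\begin{equation}\label{eq:ind}
I_{\Gamma_P}(w)-I_{\{0\}}(w)=\sum_{\omega\in\A}\big(I_{\Z h_\omega}(w)-I_{\{0\}}(w)\big).
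\end{equation}
If $h(w)\notin\Gamma_P$, all the indicators vanish, so assume that $h(w)\in\Gamma_P$. Say that $w$ \emph{meets} $\omega\in\A$ if some closed subwalk, possibly $w$ itself, has its net vector in $\Z h_\omega\setminus\{0\}$. A condition that is not met contributes zero to \eqref{eq:ind}. By \eqref{eq:ker}, the identity thus holds whenever $w$ meets at most one condition.

Suppose that $w$ meets two conditions, through closed subwalks with net vectors $x$ and $y$. If $h(w)\neq0$, then by \eqref{eq:ker} we may take one of the two subwalks to be $w$. There are three cases.
\begin{itemize}
\item One subwalk contains the other. Deleting the inner one from the outer one leaves a closed walk with net vector $\pm(x-y)$.
\item The subwalks share no step. Then $h(w)=0$, and deleting both from $w$ leaves a closed walk with net vector $-x-y$.
\item The subwalks are $w_1w_2$ and $w_2w_3$, for consecutive segments $w_1,w_2,w_3$. Then $w_1$ and $w_3$ have the same initial node and the same final node. Hence $w_1$ followed by the reverse of $w_3$ is a closed walk, with net vector $\pm(x-y)$.
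\end{itemize}
In each case, $H_k$ contains $x+y$ or $x-y$. Its direction is a third element of $D_k$ in the span of $x$ and $y$, which is a contradiction.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:main}.}
Let $X=\A\cap\Omega'$ and $X^*=\A_m^*\cap\Omega'$. Each condition belongs to $\A$ with probability $1/N$, and likewise for $\A_m^*$. Hence $X=\A$ and $X^*=\A_m^*$ a.a.s., and $E|X|=E|X^*|\le K$.

The moments of $|X|$ may be dominated by rare events on which many dependent conditions are active. We remove these events first. Fix $R\ge2$, and let $B$ be the event that $X$ contains a set of size at most $R$ that is not good. We claim that, for $0\le r\le R$,
\begin{equation}\label{eq:bad}
\sum_{S\text{ good},\ |S|=r}\Pr(S\subseteq X,\ B)\to0 .
\end{equation}
Suppose that $S\subseteq X$ is good and that $B$ occurs. Add to $S$, one at a time, the elements of a set that witnesses $B$, and stop at the first set $S'=S''\cup\{\omega\}$ that is not good. Then $S\subseteq S'\subseteq X$, $|S'|\le2R$, and $S''$ is good. The set $S'$ is independent. Indeed, otherwise the direction of $\omega$ would lie in the span of an elementary tuple, and so would be one of its entries. This is impossible, since two distinct conditions with the same direction cannot both be active. The sum in \eqref{eq:bad} is therefore at most $2^{2R}\sum\Pr(S'\subseteq\A)$, where $S'$ ranges over the independent sets of size at most $2R$ that are not good. This tends to zero by Lemma~\ref{lem:prob}(ii) and (iii).

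Taking $r=0$ gives $\Pr(B)\to0$. By Lemma~\ref{lem:add}, equation \eqref{eq:sum} then holds a.a.s.

Next, for $r\le R$, we have
\begin{equation}\label{eq:incl}
\sum_{S\subseteq\Omega',\ |S|=r}\big|\Pr(S\subseteq X,\ \bar B)-\Pr(S\subseteq X^*)\big|\to0 .
\end{equation}
For the good sets, this follows from \eqref{eq:bad} and Lemma~\ref{lem:prob}(i). For each of the $o(N^r)$ other sets, the first probability is zero and the second is at most $(m/N)^r$, where $m$ is bounded.

For finite sets $Y$ and $S$ with $|S|=r<R$, the Bonferroni inequalities give
\[
\Big|I(Y=S)-\sum_{S'\supseteq S,\ |S'|<R}(-1)^{|S'|-r}I(S'\subseteq Y)\Big|\le\sum_{S'\supseteq S,\ |S'|=R}I(S'\subseteq Y).
\]
Apply this to $X$ on the event $\bar B$, and to $X^*$. Take expectations and sum over $S$. Using \eqref{eq:incl} and $\Pr(B)\to0$, we obtain
\[
\sum_{|S|=r}\big|\Pr(X=S)-\Pr(X^*=S)\big|\le2\binom Rr\frac{(mK)^R}{R!}+o(1).
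\]
Since $R$ is arbitrary, the left side tends to zero for each fixed $r$. Each of $|X|$ and $|X^*|$ exceeds $r$ with probability at most $K/r$. Hence $d_{TV}(X,X^*)\to0$. $\blacksquare$

\begin{cor}\label{cor:prime}
Let $N\to\infty$ through primes, let $\log k=o(\log N)$, and let $G$ be any sequence of protographs. Then \eqref{eq:main} holds. If also $|D_k|=\mathcal{O}(N)$, then $(N_c/N)_{4\le c\le k}$ is at total variation distance $o(1)$ from
\[
\Big(T_1(c)+\sum_{v\in D_k}\Delta_c(v)\,\xi_v\Big)_{4\le c\le k},
\]
where the $\xi_v$ are independent Poisson variables with mean $1/N$.
\end{cor}

\begin{proof}
If $|D_k|=\mathcal{O}(N)$, use Theorem~\ref{th:main}(a) and \eqref{eq:girth}. Replacing the Bernoulli variables by Poisson variables costs at most $|D_k|/N^2$. By passing to subsequences, it remains to prove \eqref{eq:main} when $|D_k|/N\to\infty$. Once $2k^2<N$, any two directions are linearly independent modulo $N$, so the conditions are pairwise independent. Chebyshev's inequality then gives $\Pr(\A=\emptyset)\le N/|D_k|\to0$.
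\end{proof}

\begin{rem}
In case (b), Theorem~\ref{th:main} gives $\Pr(\mathrm{girth}(\tilde G)>k)=I(k<\Abl(G))\,E[e^{-\Lambda}]+o(1)$. Here $\Lambda$ is $m/N$ times the number of conditions that $P$ satisfies modulo $m$.
\end{rem}

\subsection{The Role of the Hypotheses}

\begin{ex}
In Theorem~\ref{th:main}(a), the bound on $k$ cannot be relaxed to $k\le N^\epsilon$ for any $\epsilon>0$. Fix a connected protograph whose cycle space has dimension $b>\max(1,1/\epsilon)$. Choose $b$ closed walks at one node whose net vectors are linearly independent. There are more than $N$ combinations of these vectors with integer coefficients in $[0,N^{1/b}]$, so two of them have the same shift. Their difference lies in $H_k$, for a suitable $k=\Theta(N^{1/b})$. Thus $\A$ is never empty. On the other hand, $|D_k|\le(2k+1)^b=\mathcal{O}(N)$. For prime $N$, the set $\A_1^*$ is therefore empty with probability bounded away from zero.
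\end{ex}

\begin{ex}
The mixture in case (b) does occur. Let $N$ be a power of $2$ and let $k=18$. Take one central $4$-cycle and $N$ further $4$-cycles. Join each of the latter to the same node of the central one by its own path of length $3$. There is no ZP TBC walk of length at most $18$. If $x$ and $y_i$ are the net vectors of the $4$-cycles, then, up to sign, $H_{18}$ consists of
\[
tx,\ \ ty_i\ \ (1\le t\le4),\qquad x\pm y_i,\qquad 2x\pm y_i,\qquad x\pm2y_i .
\]
Hence $|\Omega_{18}|=10N+4$. Given $\ip xP$, the shifts $\ip{y_i}P$ are independent and uniform. Apart from $\mathcal{O}(1)$ exceptional values of $\ip xP$, each of them must avoid $12$ values if $\ip xP$ is even and $8$ values if it is odd. The probability that the girth exceeds $18$ thus tends to $(e^{-8}+e^{-12})/2$, and not to $e^{-10}$.
\end{ex}

\section{Random Cyclic Lifts of Fully-Connected Base Graphs}\label{sec:full}

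Let $G$ be fully-connected, with $J$ check nodes (rows) and $L$ variable nodes (columns). An \emph{arc} is an ordered pair of distinct rows. An \emph{Euler tour} of a sequence of $t$ arcs is a cyclic ordering of its $t$ positions in which each arc ends where the next one begins. For $j\ge1$, let $a_{t,j}$ be the number of sequences of $t$ arcs with exactly $j$ Euler tours. Put $b_{t,j}=a_{t,j}/(2\cdot t!)$ and $b_t=\sum_j b_{t,j}$.

\begin{theo}\label{th:full}
Fix $J\ge2$ and $t\ge2$. Let $L,N\to\infty$ with $L^t/N\to\rho\in(0,\infty)$, where $N$ need not be prime. Then a.a.s.\ $N_c=NT_1(c)$ for all $4\le c<2t$, and
\[
\frac{N_{2t}}N-T_1(2t)\ \to\ \sum_j j\,Y_j
\]
in distribution, where the $Y_j$ are independent Poisson variables with means $\rho\, b_{t,j}$. For $t\le5$, the probability that the girth exceeds $2t$ tends to $e^{-\rho b_t}$.
\end{theo}

\begin{proof}
Take $k=2t$. The vectors of $H_k$ that are supported on fewer than $t$ columns give $\mathcal{O}(L^{t-1})=o(N)$ conditions, and a.a.s.\ none of these is active. Any other $v\in H_k$ comes from a walk of length $2t$ that visits $t$ columns once each, entering and leaving each column through different rows. Such vectors correspond bijectively to a set of $t$ columns together with a sequence of $t$ arcs that has an Euler tour. Reversing all the arcs changes the sign of $v$. There are thus $\binom Lt a_{t,j}/2=(\rho\, b_{t,j}+o(1))N$ such directions with $j$ tours.

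Each of these directions has entries in $\{0,\pm1\}$ and satisfies $\|v\|_1=2t$. No larger multiple of it lies in $H_k$, so it carries the single condition $(v,0)$. At most $2^{2t}$ of them are congruent to each other modulo $2$. Theorem~\ref{th:main}(c) therefore applies with $M=1$.

A closed walk of length at most $2t$ has a closed subwalk with net vector in $\Z v\setminus\{0\}$ only if it has length $2t$ and net vector $\pm v$. There are $4tj$ such walks, and each has $I_{\Z v}=1$ and $I_{\{0\}}=0$. Hence $\Delta_{2t}(v)=j$, and $\Delta_c(v)=0$ for $c<2t$. The limit law now follows from Theorem~\ref{th:main}. The last claim follows from \eqref{eq:girth}, since $\Abl(G)=12$ for $L\ge3$~\cite{Fos},~\cite{KNCS}.
\end{proof}

\section{Random Cyclic Lifts of Random Bi-Regular Base Graphs}\label{sec:rand}

Fix $d_u,d_w\ge2$, not both equal to $2$. Let $G$ be uniform among the bi-regular graphs with these degrees, $\eta$ edges and no parallel edges. Put $\alpha=d_u-1$, $\beta=d_w-1$ and $\lambda=\sqrt{\alpha\beta}>1$. For even $k\ge4$, define
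\[
\mu_k=\frac1N\sum_{\substack{4\le c\le k\\ c\text{ even}}}\frac{\lambda^c}{c},\qquad
\nu_k=\frac1\eta\sum_{s=1}^{k/2}\kappa_s\,s^2\lambda^s,
\]
where
\[
\kappa_s=\frac1{96}\Big(\frac{(\alpha-1)^2}{\alpha}+\frac{(\beta-1)^2}{\beta}\Big)\ \text{ for even }s,\qquad
\kappa_s=\frac{(\alpha-1)(\beta-1)}{48\lambda}\ \text{ for odd }s.
\]
Since $\kappa_s>0$ for even $s$, we have
\begin{equation}\label{eq:order}
\mu_k=\Theta\big(\lambda^k/(kN)\big),\qquad \nu_k=\Theta\big(k^2\lambda^{k/2}/\eta\big).
\end{equation}

\begin{theo}\label{th:rand}
Let $\eta\to\infty$ and $N\to\infty$ at arbitrary rates, where $N$ need not be prime. Then, uniformly in even $k\ge4$,
\[
\Pr(\mathrm{girth}(\tilde G)>k)=e^{-\mu_k-\nu_k}+o(1).
\]
If $\mu_k=\mathcal{O}(1)$ and $\nu_k\to0$, then $(N_4/N,N_6/N,\ldots,N_k/N)$ is at total variation distance $o(1)$ from a vector of independent Poisson variables with means $\lambda^c/(cN)$.
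\end{theo}

The second statement is the QC counterpart of the Poisson law of~\cite{DB} for bi-regular graphs: cycles come in orbits of size $N$, and the Poisson means are divided by $N$.

The \emph{excess} of a graph is its number of edges minus its number of nodes. Below, copies and automorphisms of bipartite graphs preserve the two sides, and $d_z$ is $d_u$ or $d_w$ according to the side of the node $z$. The following estimate is of a standard type~\cite{McK}. A proof is included in Appendix~I.

\begin{lem}\label{lem:sub}
Let $F$ be a bipartite graph with no isolated nodes, $s=\mathcal{O}(\log\eta)$ edges and excess $x$. The expected number of copies of $F$ in $G$ is
\[
\big(1+\mathcal{O}(s^2/\eta)\big)\,\frac{\eta^{-x}}{|\mathrm{Aut}(F)|}\prod_{z\in F}(d_z-1)_{\deg_F(z)-1}.
\]
\end{lem}

In particular, expected numbers of node-disjoint tuples of subgraphs factorize, up to the same relative error.

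Call a connected graph with minimum degree at least $2$ and excess $x\ge1$ a \emph{core}. A core with $s$ edges is a subdivision of a multigraph with at most $2x$ nodes and $3x$ edges. Here and below, $C$ denotes constants that depend only on $d_u$ and $d_w$. There are at most $(Cs)^{9x}$ isomorphism types of such cores, and each has at most $8^x$ subgraphs of minimum degree at least $2$. Since $\lambda^s=\prod_z(d_z-1)^{\deg_F(z)/2}$, the product in Lemma~\ref{lem:sub} is at most $C^x\lambda^s$. Therefore, for $s=\mathcal{O}(\log\eta)$,
\begin{equation}\label{eq:core}
E[\text{number of cores in $G$ with $s$ edges and excess $x$}]\le\lambda^s(Cs)^{9x}\eta^{-x}.
\end{equation}

\subsection{Distribution of the Shortest Inevitable Cycle}

A core of excess one is a \emph{theta} (two nodes joined by three paths), a \emph{figure-eight} (two cycles with one common node), or a \emph{barbell} (two disjoint cycles joined by a path, called the bar). By~\cite[Lemma 2.6]{FIS}, see also~\cite{KNCS}, $\Abl(G)$ is the minimum over these subgraphs of twice the number of edges, except that the edges of a bar are counted four times.

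\begin{lem}\label{lem:abl}
If $k\to\infty$ and $\nu_k\to\nu<\infty$, then $\Pr(\Abl(G)>k)\to e^{-\nu}$.
\end{lem}

\begin{proof}
Let $\ell=k/2$. By \eqref{eq:order}, we have $\lambda^\ell/\eta=\mathcal{O}(\ell^{-2})$, and so $\ell=\mathcal{O}(\log\eta)$. There are $\mathcal{O}(s)$ types of figure-eights with $s$ edges. There are also $\mathcal{O}(s)$ types of barbells with $s$ edges and a bar of length $i$, and these matter only if $s\le\ell-i$. By Lemma~\ref{lem:sub}, the expected number of figure-eights and barbells that give $\Abl(G)\le k$ is $\mathcal{O}(\ell\lambda^\ell/\eta)=o(1)$.

Consider thetas with $s$ edges. The three path lengths have the same parity as $s$, which leaves $s^2/8+\mathcal{O}(s)$ ordered triples. For even $s$, the two branch nodes lie on the same side and the symmetry factor is $12$. The product in Lemma~\ref{lem:sub} is then $\lambda^s(\alpha-1)^2/\alpha$ or $\lambda^s(\beta-1)^2/\beta$, according to the side. For odd $s$, the symmetry factor is $6$ and the product is $\lambda^{s-1}(\alpha-1)(\beta-1)$. The expected number of thetas with $s$ edges is thus $(\kappa_ss^2+\mathcal{O}(s))\lambda^s/\eta$.

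Call a theta \emph{wide} if it has at most $\ell$ edges and no cycle shorter than $\sqrt\ell$. For each $s\le\ell$, only $\mathcal{O}(\ell)$ types are not wide, so a.a.s.\ none of them occurs. The number $Y$ of wide thetas satisfies $E[Y]\to\nu$. By the method of moments, it suffices to show that $E[(Y)_r]\to\nu^r$ for each $r$.

Node-disjoint tuples contribute $\nu^r+o(1)$. For the other tuples, split the union into connected components. By factorization, it suffices to show for each fixed $j\ge2$ that the expected number of $j$-tuples of distinct wide thetas with connected union tends to zero.

Build such a union one theta at a time, keeping it connected. Let $s$ and $x$ be its current number of edges and excess. Initially $s-x\ell\le0$. Suppose that the next theta is not contained in the current union. Their intersection is then a nonempty proper subgraph of a theta, so it has at most one cycle. If it has none, then $x$ grows by at least $2$ and $s$ by at most $\ell$. If it has one, then $x$ grows by at least $1$ and $s$ by at most $\ell-\sqrt\ell$. In both cases, $s-x\ell$ drops by at least $\sqrt\ell$. This happens at least once, because no theta contains another. The final union is therefore a core with $s\le\min(j\ell,\,x\ell-\sqrt\ell)$.

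Each core is the union of at most $8^{xj}$ tuples. Apply \eqref{eq:core} and $\lambda^\ell=\mathcal{O}(\eta)$, using $s\le x\ell-\sqrt\ell$ for $x\le j$ and $s\le j\ell$ for $x>j$. The expected number of tuples is at most $\ell^{\mathcal{O}(1)}(\lambda^{-\sqrt\ell}+\eta^{-1})=o(1)$.
\end{proof}

\subsection{Calculation of the Number of Cycle Conditions}

Let $N_c(G)$ be the number of $c$-cycles of the base graph. Let $R_k$ be the number of its TBC walks of length at most $k$ that are not cycles. We bound $R_k$ by separating new and repeated steps, as in~\cite{BS}.

\begin{lem}\label{lem:walks}
If $\mu_k$ and $\nu_k$ are bounded, then $k\,E[R_k]=o(N)$ and $\sum_c E|N_c(G)-\lambda^c/c|=o(N)$, where the sum is over even $c$ with $4\le c\le k$.
\end{lem}

\begin{proof}
By \eqref{eq:order}, we have $\lambda^k=\mathcal{O}(kN)$, $k=\mathcal{O}(\log N)$ and $k=\mathcal{O}(\log\eta)$. Consequently,
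\begin{equation}\label{eq:small}
k^{\mathcal{O}(1)}\big(\lambda^{k/2}+\lambda^k\eta^{-1/2}\big)=o(N).
\end{equation}
Lemma~\ref{lem:sub} gives $E[N_c(G)]=(1+\mathcal{O}(k^2/\eta))\lambda^c/c$. The union of two distinct intersecting $c$-cycles is a core with at most $2c$ edges. By \eqref{eq:core} and factorization,
\[
\mathrm{Var}[N_c(G)]\le E[N_c(G)]+k^{\mathcal{O}(1)}\lambda^{2c}/\eta .
\]
The second claim now follows from \eqref{eq:small}.

A walk counted by $R_k$ either goes several times around a cycle of length at most $k/2$, or its edges form a core. Walks of the first kind contribute at most $k^{\mathcal{O}(1)}\lambda^{k/2}$ to $E[R_k]$.

For the second kind, fix a core with $s$ edges and excess $x$, and count the TBC walks of length $c\le k$ whose edge set is this core. Call a step \emph{new} if its edge has not been used before. Exactly $x+1$ new steps end at a previously visited node. Every maximal run of new steps ends with such a step, because the walk is closed and does not backtrack. There are thus at most $x+1$ runs of new steps, and at most $(k+1)^{2x+2}$ ways to place them. The first step has at most $2k$ choices. Any other new step is forced unless it leaves a node of degree at least $3$ in the core, which happens at most $6x$ times. Each of the at most $x+1$ runs of old steps has at most $C\lambda^i$ choices, where $i$ is its length. The number of walks is therefore at most $(Ck)^{5x}\lambda^{c-s}$.

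Multiplying by \eqref{eq:core} and summing over $c$, $s$ and $x$ gives at most $k^{\mathcal{O}(1)}\lambda^k/\eta$. The first claim follows from \eqref{eq:small}.
\end{proof}

\subsection{Distribution of the Girth}

\noindent{\bf Proof of Theorem~\ref{th:rand}.}
Suppose first that $k\to\infty$, $\mu_k\to\mu<\infty$ and $\nu_k\to\nu<\infty$. Each cycle of $G$ of length at most $k$ gives a condition $(v,0)$ with $\|v\|_\infty=1$. Distinct cycles give directions that are distinct modulo $2$. Every other TBC walk of length at most $k$ gives at most $k$ conditions.

By Lemma~\ref{lem:walks} and Markov's inequality, there is a set of base graphs of probability $1-o(1)$ on which $kR_k=o(N)$ and $\sum_c|N_c(G)-\lambda^c/c|=o(N)$ hold uniformly. Every sequence of graphs taken from these sets has $|\Omega_k|/N\to\mu$ and satisfies the hypotheses of Theorem~\ref{th:main}(c) with $M=1$. Thus $\Pr(\A=\emptyset\mid G)\to e^{-\mu}$ uniformly on these sets. By \eqref{eq:girth} and Lemma~\ref{lem:abl}, the girth exceeds $k$ with probability $e^{-\mu-\nu}+o(1)$.

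To obtain uniformity in $k$, pass to subsequences. Two cases remain, and both follow from monotonicity in $k$. If $k$ is bounded, compare it with a sequence $k'\to\infty$ that grows so slowly that $\mu_{k'}+\nu_{k'}\to0$. If $\mu_k+\nu_k\to\infty$, fix $K$ and let $k'$ be the least even number with $\mu_{k'}+\nu_{k'}\ge K$. By \eqref{eq:order}, we have $k'\to\infty$ and $\mu_{k'}+\nu_{k'}=\mathcal{O}(K)$. The probability is then at most $e^{-K}+o(1)$, and $K$ is arbitrary.

Finally, let $\mu_k=\mathcal{O}(1)$ and $\nu_k\to0$. As above, we may assume that $k\to\infty$. By Lemma~\ref{lem:abl}, a.a.s.\ there is no ZP TBC walk of length at most $k$. Each other walk counted by $R_k$ has zero shift with probability at most $k/N$, so a.a.s.\ none does. Then $N_c/N$ is the number of $c$-cycles of $G$ whose condition $(v,0)$ is active. Given $G$ in the sets above, Theorem~\ref{th:main} shows that these numbers are within $o(1)$ in total variation of independent Poisson variables with means $N_c(G)/N$. Replacing the means by $\lambda^c/(cN)$ costs a further $o(1)$. $\blacksquare$

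\begin{cor}\label{cor:opt}
In the setting of Theorem~\ref{th:rand},
\[
\mathrm{girth}(\tilde G)=\min\Big\{\log_\lambda(N\log N),\ 2\log_\lambda\frac{\eta}{\log^2\eta}\Big\}+\mathcal{O}_P(1).
\]
In terms of the block length $n=N\eta/d_u$, the girth is at most $\frac23\log_\lambda(n/\log n)+\mathcal{O}_P(1)$. Equality holds when $\eta=\Theta(n^{1/3}\log^{5/3}n)$.
\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{th:rand} and \eqref{eq:order}. Put $y_1=N\log N$ and $y_2=\eta^2/\log^4\eta$. If $\eta\ge n^{1/4}$, then $\min(y_1,y_2)^3\le y_1^2y_2=\mathcal{O}(n^2/\log^2n)$. Otherwise, $y_2\le n^{1/2}$. For the stated choice of $\eta$, both $y_1$ and $y_2$ are $\Theta((n/\log n)^{2/3})$.
\end{proof}

\section{Numerical values}\label{sec:num}

The numbers in this section are evaluations of the limit formulas and do not come from simulation.

To compute $b_{t,j}$, list the connected directed multigraphs on subsets of the rows that have $t$ arcs and equal in-degree and out-degree at each row. One with arc multiplicities $m_1,m_2,\ldots$ and $j$ Euler tours contributes $1/(2\prod m_i!)$. For $t=2$ and $t=3$, only directed cycles occur. For $t=4$, there are also two $2$-cycles that share one row (one tour) or both rows (two tours). For $t=5$, there are also a triangle and a $2$-cycle that share one row (one tour) or two rows (two tours). This gives
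\begin{align*}
b_{2,1}&=\tfrac12\tbinom J2, & b_{4,1}&=\tfrac32\tbinom J3+3\tbinom J4, & b_{4,2}&=\tfrac18\tbinom J2,\\
b_{3,1}&=\tbinom J3, & b_{5,1}&=12\tbinom J4+12\tbinom J5, & b_{5,2}&=\tfrac32\tbinom J3,
\end{align*}
and all other $b_{t,j}$ with $t\le5$ are zero.

Table~\ref{tab} lists $b_t$. Where it differs, the constant $\sum_j jb_{t,j}$ is shown in parentheses. This is the constant one would obtain by treating all TBC walks as independent. For $J=3$ we have $b_{5,1}=0$, so at the threshold the $10$-cycles a.a.s.\ come in clusters of $2N$.

\begin{table}[ht]
\caption{Constants $b_t$ in $\Pr(\mathrm{girth}>2t)=\exp(-b_tL^t/N)+o(1)$ for the $J\times L$ fully-connected base graph, with $N=\Theta(L^t)$}
\label{tab}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$J$ & Girth $\ge6$ & Girth $\ge8$ & Girth $\ge10$ & Girth $12$\\ \hline\hline
3 & 1.5 & 1 & 1.875 (2.25) & 1.5 (3)\\
4 & 3 & 4 & 9.75 (10.5) & 18 (24)\\
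5 & 5 & 10 & 31.25 (32.5) & 87 (102)\\ \hline
\end{tabular}
\end{table}

For random base graphs with $(d_u,d_w)=(3,6)$, we have $\lambda=\sqrt{10}$, with $\kappa_s=37/960$ for even $s$ and $\kappa_s=1/(12\sqrt{10})$ for odd $s$. The best trade-off in Corollary~\ref{cor:opt} gives girth $\frac43\log_{10}(n/\log n)+\mathcal{O}_P(1)$.

\section{Conclusion}\label{sec:con}

We showed that random QC-LDPC codes obey a Poisson law when the number of cycle conditions is $\mathcal{O}(N)$. The independent objects are the distinct linear conditions, each of which may create or break several orbits of cycles. For prime lifting degrees and cycle lengths $N^{o(1)}$, the law holds for all protographs without parallel edges. For arbitrary lifting degrees and fixed cycle lengths, it holds as a mixture over the exponent matrix modulo a bounded divisor of $N$. From it, we derived the girth distribution for fully-connected protographs with many columns and for random bi-regular protographs, and the best protograph size in the latter ensemble.

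Our general theorem gives no rate of convergence. It also does not cover composite $N$ when a positive fraction of the conditions have unbounded coefficients. Both questions are left open.

\section{Appendix I}

\noindent{\bf Proof of Lemma~\ref{lem:sub}.}
We use the switching method~\cite{McK}. Let $F_0$ be a fixed graph on $U\cup W$ with $i=\mathcal{O}(\log\eta)$ edges and $\Pr(F_0\subseteq G)>0$. Let $uw\notin F_0$, and put $f=(d_u-\deg_{F_0}u)(d_w-\deg_{F_0}w)$. We show that $p=\Pr(uw\in G\mid F_0\subseteq G)$ satisfies
\begin{equation}\label{eq:switch}
p=\big(1+\mathcal{O}((i+1)/\eta)\big)f/\eta .
\end{equation}
This is trivial if $f=0$, so assume that $f\ge1$.

In a graph that contains $F_0$ and $uw$, choose an edge $u'w'\notin F_0$ such that $uw'$ and $u'w$ are not edges. Replace $uw$ and $u'w'$ by $uw'$ and $u'w$. There are $\eta-\mathcal{O}(i+1)$ ways to do so. Conversely, in a graph that contains $F_0$ but not $uw$, there are $f$ choices of edges $uw'$ and $u'w$ outside $F_0$. Such a choice reverses a switching unless $u'w'$ is an edge. Counting the switchings in both ways gives
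\[
p\,\big(\eta-\mathcal{O}(i+1)\big)=f(1-p)-\epsilon,
\]
where $\epsilon\ge0$ is at most the conditional expected number of paths $u,w',u',w$ with $uw',u'w\notin F_0$.

In particular, $p=\mathcal{O}(1/\eta)$ for every such $F_0$ and $uw$. Applying this bound repeatedly, the paths with $u'w'\notin F_0$ contribute $\mathcal{O}(\eta^2\cdot\eta^{-3})$ to $\epsilon$, and those with $u'w'\in F_0$ contribute $\mathcal{O}(i\eta^{-2})$. Hence $\epsilon=\mathcal{O}(1/\eta)$, and \eqref{eq:switch} follows.

Multiplying \eqref{eq:switch} over the edges of a given embedding of $F$ shows that it lies in $G$ with probability $(1+\mathcal{O}(s^2/\eta))\,\eta^{-s}\prod_z(d_z)_{\deg_F(z)}$. The number of embeddings is $(1+\mathcal{O}(s^2/\eta))\prod_z(\eta/d_z)$, and each copy arises from $|\mathrm{Aut}(F)|$ of them. $\blacksquare$

\end{document}
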